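# Bit Blasting Beyond Mixed-Gamma Densities: The Exact Class with Linear-Size Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit blasting replaces a continuous random variable by a small discrete program that generates its first $b$ binary digits. Garg, Holtzen, Van den Broeck and Millstein showed that this can be done exactly for mixed-gamma densities, with decision diagrams of size $O(b)$, and asked whether it can be done for Gaussians. We extend their theorem to every piecewise exponential polynomial density, allowing signed coefficients, complex exponents, interior zeros and arbitrary real breakpoints. The constant in the size bound drops from doubly exponential to quadratic in the degree. We then prove a converse: no other piecewise smooth density has arithmetic circuits of size $O(b)$ for the joint distribution of its digits. Finally, we answer the question about Gaussians negatively. With algebraic mean and variance, exact discretization needs at least $2^{b-1}-2$ coin flips, whatever their biases and however they are combined.

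## 1 Introduction

Exact inference engines for discrete probabilistic programs, such as Dice [8], compile a program to an ordered binary decision diagram (OBDD) and count its weighted models. To use them on a program with continuous variables, one must first discretize those variables. A table of the probabilities of $2^b$ intervals is too large at useful precisions.

Garg et al. [7] proposed *bit blasting*, in which the discretization is generated from $\mathrm{poly}(b)$ biased coin flips. It is *sound* if every interval receives exactly its true probability. Their main theorem concerns *mixed-gamma* densities, the convex combinations of densities proportional to $x^\alpha e^{\beta x}$ on $[0,1)$, with $\alpha\in\mathbb N$ and $\beta\in\mathbb R$. It gives these densities sound bit blastings with $O(b)$ flips and OBDDs of size $O(b)$. They leave open how far the class extends, and in particular whether Gaussians have any sound bit blasting.

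| Density, truncated to $[0,1)$ | Result of this paper |
|---|---|
| $x^\alpha e^{\beta x}$, $\alpha\in\mathbb N$ | OBDD size at most $7(\alpha+1)^2b$ |
| Any nonnegative spline of degree $d$ with $m$ pieces | OBDD size at most $7m(d+1)^2b$ |
| Sum of $r$ independent exponential variables | OBDD size at most $7r^2b$ |
| $1+\cos\omega x$ | OBDD size at most $63(1+\lvert\omega\rvert)b$ |
| Student-$t$, logistic, log-normal | No inference circuits of size $O(b)$ |
| Gaussian with algebraic parameters | At least $2^{b-1}-2$ flips |
| Chi-squared with odd degrees of freedom | Exactly $2^b-1$ flips |

*Table 1. Examples of the upper and lower bounds.*

First, we enlarge the class to all piecewise solutions of linear differential equations with constant coefficients. The difficulty is positivity. These functions have small linear representations, but the representations use subtraction, which a coin flip cannot express.

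Second, we show that the enlarged class is exactly the class of piecewise smooth densities with linear-size inference. The lower bound holds for arbitrary arithmetic circuits, so changing the variable order or the compilation language does not avoid it.

Third, we show that some standard densities fail even the weakest requirement, a polynomial number of flips.

The contributions are organized as follows.

1. Section 2 illustrates the obstacles with three examples.
2. Section 3 gives the construction and its explicit size bound (Theorem 2).
3. Section 4.1 gives the converse and the resulting classification (Theorems 4 and 5).
4. Section 4.2 treats Gaussians and gamma densities of fractional shape (Theorem 7).

All proofs are in the appendices.

## 2 Motivating Examples

### 2.1 Interior Zeros

Let $f(x)\propto(x-\theta)^2$ with $\theta=1/\sqrt2$. This is not a mixed-gamma density, because those are positive on $(0,1)$. Nor can we split it at its zero by a fixed-point shift, because $\theta$ lies on no binary grid.

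On an interval $[a,d]$, the Bernstein coefficients of $(x-\theta)^2$ are
$$(a-\theta)^2,\qquad (a-\theta)(d-\theta),\qquad (d-\theta)^2.$$
They are nonnegative unless $a<\theta<d$. At each precision, therefore, the density on every grid interval but one is a mixture of the same three shapes. A program can keep three shared states and one more for the exceptional interval. Our construction generalizes this observation.

### 2.2 High Degree

The program of [7] for $x^\alpha e^{\beta x}$ contains two copies of the program for $\alpha-1$ and one of the program for $\alpha-2$. Its flip count is thus exponential in $\alpha$. The OBDD bound proved there is in turn exponential in the number of guards and observations, and has the form $2^{2^{\Theta(\alpha)}}b$. We obtain $7(\alpha+1)^2b$.

Our proof does not use that recursion. This matters because, as printed in the appendix of [7], its flip parameter $\theta_2$ is negative when $\beta>0$.

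### 2.3 Gaussians

For $x=\sum_i v_i2^{-i}$ we have $e^{-x^2}=\prod_{i,j}\exp(-2^{-i-j}v_iv_j)$. Hence $b+b^2$ flips and one observation generate grid points with probability proportional to $e^{-x^2}$. Soundness, however, asks for the integrals of $e^{-x^2}$ over the grid intervals. These integrals are algebraically independent, which forces $2^b-1$ flips.

## 3 Bit Blasting Exponential Polynomials: Key Insights

### 3.1 Preliminaries

Let $f$ be a probability density on $[0,1)$, and write $D=d/dx$.

**Definition 1 (cells).** For $v\in\{0,1\}^j$, put $x_v=\sum_i v_i2^{-i}$. The *cell* $I_v=[x_v,x_v+2^{-j}]$ has *level* $j$ and mass $\mu(v)=\int_{I_v}f$.

**Definition 2 (sound closure, after [7]).** A *closure* $(\varphi,\gamma,w)$ consists of a finite tuple $w$ of independent flips with real parameters, and Boolean functions $\varphi=(\varphi_1,\dots,\varphi_b)$ and $\gamma$ of $w$, with $\Pr(\gamma)>0$. It is *$b$-sound* for $f$ if
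$$\Pr(\varphi=v\mid\gamma)=\mu(v)\qquad\text{for all }v\in\{0,1\}^b.$$
We write $\mathrm{flips}(f,b)$ for the least number of flips in such a closure.

Enumerating the cells shows that $\mathrm{flips}(f,b)\le 2^b-1$. The size measure in [7] is $\mathrm{OBDD}(\varphi)+\mathrm{OBDD}(\gamma)$, which counts decision nodes under a common variable order. The diagram for $\varphi$ has $b$ roots.

**Definition 3 (piecewise exponential polynomial).** A density $f$ is a *piecewise exponential polynomial of type $(r,m,\Omega)$* if there are

- a real polynomial $\chi$ of degree $r\ge1$ whose roots satisfy $|\operatorname{Im}\lambda|\le\Omega$, and
- real breakpoints $0=a_0<\dots<a_m=1$,

such that on each $(a_{i-1},a_i)$, $f$ agrees with an element of
$$V=\{g:\mathbb R\to\mathbb R\mid \chi(D)g=0\}.$$

The pieces are thus real linear combinations of functions $x^ke^{\beta x}\cos\omega x$ and $x^ke^{\beta x}\sin\omega x$. A mixed-gamma density with exponents $\alpha_i$ has type $(\sum_i(\alpha_i+1),1,0)$.

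### 3.2 Nonnegative Coordinates

Call a compact interval $I$ of positive length *short* if $\Omega|I|<\pi$. On short intervals, $V$ has coordinates that behave like Bernstein coefficients. The following lemma collects known facts from the theory of Chebyshev spaces [1, 17] in the form we need.

**Lemma 1.** *Each short interval $I$ has a basis $\ell_0^I,\dots,\ell_{r-1}^I$ of the dual space $V^*$ such that:*

*(a) $\ell_i^{I+t}(g)=\ell_i^I(g(\cdot+t))$ for all real $t$.*

*(b) If $J\subseteq I$, each $\ell_i^J$ is a nonnegative combination of the $\ell_k^I$. So is evaluation at any point of $I$.*

*(c) Let $\operatorname{var}(g,I)$ count the sign changes in $(\ell_i^I(g))_i$, ignoring zeros. If $[a,d]$ is short and $a<c<d$, then*
$$\operatorname{var}(g,[a,c])+\operatorname{var}(g,[c,d])\le\operatorname{var}(g,[a,d]).$$

### 3.3 The Construction

By (a), all cells of one level with nonnegative coordinates can share $r$ states. By (b), these states refine with nonnegative weights. By (c), only boundedly many cells per level have a negative coordinate, however close $f$ comes to zero. Each of those cells gets a state of its own.

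**Theorem 2.** *Let $f$ be a density of type $(r,m,\Omega)$. For every $b\ge1$ there is a $b$-sound closure for $f$, with a variable order, such that*
$$|w|\le 7r^2(m+\Omega)\,b\qquad\text{and}\qquad \mathrm{OBDD}(\varphi)+\mathrm{OBDD}(\gamma)\le 7r^2(m+\Omega)\,b .$$

The bound does not depend on the coefficients of $f$, the real parts of its exponents, or the positions of its zeros and breakpoints. The closure can be written in Dice with one conditional per node and a single observation.

### 3.4 What Does Inference Cost?

A converse needs a measure of cost that is not tied to one data structure. We use Darwiche's network polynomial [5].

**Definition 4 (inference cost).** The *network polynomial* of $f$ at precision $b$ is
$$P_{f,b}(y)=\sum_{v\in\{0,1\}^b}\mu(v)\prod_{j=1}^b y_{j,v_j}.$$
Let $L(f,b)$ be the least number of binary gates $+,-,\times$ in a circuit that computes it, with arbitrary complex constants allowed.

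Evaluating $P_{f,b}$ at zeros and ones gives the probability of any partial assignment to the digits.

**Definition 5 (graph).** The *graph* of a closure is $\Gamma=\gamma\wedge\bigwedge_j(z_j\leftrightarrow\varphi_j)$, where $z_1,\dots,z_b$ are fresh variables.

This is the formula whose weighted models are counted to find $\Pr(\varphi=v,\gamma)$, with $v$ left symbolic.

**Lemma 3.** *Every $b$-sound closure satisfies $L(f,b)\le3\,\mathrm{OBDD}(\Gamma)+1$ in every variable order. The closures of Theorem 2 satisfy $\mathrm{OBDD}(\Gamma)\le10r^2(m+\Omega)b$ in a suitable order.*

## 4 The Limits of Bit Blasting

### 4.1 Which Densities Have Linear-Size Inference?

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $f$ be $C^\infty$ on an open interval $U\subseteq(0,1)$, and let $r\ge 2$. Suppose that no nonzero polynomial $\chi$ of degree at most $r$ satisfies $\chi(D)f=0$ on $U$. Then*
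$$\liminf_{b\to\infty}\frac{L(f,b)}b\ \ge\ c\log_2(r/2)-1 .$$

The idea is that weighting the digits applies difference operators to $f$. With complex weights on $r+1$ digits, we can make the result look locally like $x^r$. The derivative of the network polynomial in almost every other digit weight then changes sign at least $r-1$ times. This gives about $(r/2)^b$ separate regions, and a small circuit cannot define that many.

**Theorem 5.** *Let $f$ be a density that is $C^\infty$ outside a finite set. The following are equivalent.*

1. *$f$ is a piecewise exponential polynomial.*
2. *$f$ has $b$-sound closures whose graphs have OBDDs of size $O(b)$.*
3. *For some constant $k$, $L(f,b)\le kb$ for infinitely many $b$.*

The linear threshold cannot be raised.

**Proposition 6.** *Let $\omega(b)\ge1$ tend to infinity. There is a density that extends to an entire function, is not an exponential polynomial, and satisfies $L(f,b)=O(b\,\omega(b))$.*

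Theorems 4 and 5 concern the joint distribution of the digits. A small multi-rooted diagram for $\varphi$ need not yield a small diagram for $\Gamma$, so we do not claim this converse for the measure $\mathrm{OBDD}(\varphi)+\mathrm{OBDD}(\gamma)$. The flip bounds below do apply to that measure, since a flip that labels no node can be deleted.

### 4.2 Can Gaussians Be Bit Blasted?

The masses produced by a closure are rational functions of its flip parameters. A closure with few flips therefore produces few algebraically independent numbers.

**Theorem 7.** *Let $f\propto\exp(-(x-\nu)^2/2\sigma^2)$ on $[0,1)$, with $\sigma>0$.*

*(a) If $\nu$ and $\sigma$ are algebraic, then $\mathrm{flips}(f,b)\ge2^{b-1}-2$ for all $b$. If also $\nu\notin(0,1)$, then $\mathrm{flips}(f,b)=2^b-1$. For each real $\nu$, the same conclusions hold for all but countably many $\sigma$.*

*(b) For all $\nu$ and $\sigma$, the graph of every $b$-sound closure needs at least $2^{\lfloor b/2\rfloor}$ OBDD nodes in every variable order.*

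*(c) If instead $f\propto x^\alpha e^{\beta x}$, where $\alpha>-1$ is a rational non-integer and $\beta\ne0$ is algebraic, then $\mathrm{flips}(f,b)=2^b-1$.*

After rescaling, part (a) covers the standard normal truncated to any interval with rational endpoints. It answers the question in [7, §4.2]. Part (c) shows that the integrality of $\alpha$ in the mixed-gamma class is necessary. In particular, the chi-squared entry in Table 1 of [7] must be restricted to even degrees of freedom.

## 5 Related Work

*Discretization of probabilistic programs.* The closest work is that of Garg et al. [7], whose definitions we use. To our knowledge, theirs was the most general theorem on sound bit blasting. Wu et al. [19] discretize exactly when continuous values are compared only with finitely many constants. Their partition depends on the program, and they do not seek a succinct representation of all $2^b$ cells.

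*Generating binary digits.* Marsaglia [15] studied variables with independent digits, which include truncated exponentials. Knuth and Yao [12] introduced finite automata that emit digits from fair flips. Kindler and Romik [11] proved that the smooth distribution functions obtained this way are exactly the polynomials with rational coefficients whose derivative has no irrational root in $[0,1]$. Theorem 5 is a classification in the same spirit for a more permissive model, in which the example of Section 2.1 becomes possible. Exact Gaussian samplers such as Karney's [9] use an unbounded number of flips, so they do not conflict with Theorem 7.

*Signed representations.* Exponential polynomials sampled on binary grids have tensor-train representations of bounded rank [10, 16]. These already give linear-size arithmetic circuits, but with entries of both signs. Theorem 2 supplies the nonnegative representation that a probabilistic program needs.

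*Subdivision.* Blossoms in Chebyshev spaces are due to Pottmann [17], and we use a zero bound of Aldaz, Kounchev and Render [1]. Bounding the width of a subdivision tree by sign changes is the idea behind the Descartes method for root isolation; see [6].

*Algebraic lower bounds.* Baur and Strassen [2] used gradients to prove superlinear bounds for polynomials such as the elementary symmetric functions. We combine their theorem with Ben-Or's [3]. The new step is the reduction from an arbitrary smooth density. Counting parameters by transcendence degree is also a classical technique. The independence statement in Lemma 10 belongs to Shidlovskii's theory [18], and we include a derivation for completeness.

## 6 Conclusion and Future Work

Among piecewise smooth densities, linear-size inference on the binary digits is possible exactly for the piecewise exponential polynomials, and for these it is achieved by an ordinary probabilistic program. Gaussians with algebraic parameters have no sound bit blasting at all.

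Three questions remain open. We do not know whether the factor $r^2$ in Theorem 2 is optimal, whether the converse holds for multi-rooted diagrams, or whether the exceptional sets in Theorem 7(a) are empty.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Put $n=r-1$, and let $V^-$ be the real solution space of $\chi(-D)\psi=0$. By [1, Theorem 9], a nonzero element of $V^-$ has at most $n$ zeros, counted with multiplicity, in any short interval.

*The functionals.* Let $K\in V$ satisfy $K^{(i)}(0)=0$ for $i<n$ and $K^{(n)}(0)=1$. Send $\ell\in V^*$ to the function $y\mapsto\ell(K(\cdot-y))$, which lies in $V^-$. Since $K,K',\dots,K^{(n)}$ form a basis of $V$, this map is injective, and hence an isomorphism.

Let $Z$ be a multiset of $n$ points in a short interval $I$. Some nonzero $\psi_Z\in V^-$ vanishes on $Z$ with the given multiplicities. By the zero bound, it is unique up to a scalar and has no further zeros in $I$. Choose its sign so that
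$$\psi_Z(y)=q_Z(y)\prod_{z\in Z}(z-y),\qquad q_Z>0\text{ on }I,$$
and let $\ell_Z$ be the corresponding functional. This determines $\ell_Z$ up to a positive factor. Shrinking $I$ around $Z$ does not change the sign.

For $I=[a,d]$, define $\ell_i^I=\ell_{a^{n-i}d^i}$, where exponents denote multiplicities. The associated functions vanish to different orders at $a$, so these functionals form a basis. Translating a functional translates its associated function. We may therefore fix the positive factors for intervals starting at $0$ and define the others by (a).

*A three-term relation.* Let $n\ge1$, let $Z\subset I$ have $n-1$ points, and let $a<c<d$ lie in $I$. By the zero bound, the elements of $V^-$ vanishing on $Z$ form a space of dimension exactly two. The functions $\psi_{Za}$ and $\psi_{Zd}$ have different zero multisets, so they span it. Write $\psi_{Zc}=\alpha\psi_{Za}+\beta\psi_{Zd}$ and cancel the common factor:
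$$(c-y)q_{Zc}(y)=\alpha(a-y)q_{Za}(y)+\beta(d-y)q_{Zd}(y).$$
Setting $y=d$ gives $\alpha>0$, and setting $y=a$ gives $\beta>0$. Thus
$$\ell_{Zc}=\alpha\ell_{Za}+\beta\ell_{Zd},\qquad\alpha,\beta>0.\tag{1}$$

*Part (b).* Applying (1) to one interior point at a time writes any $\ell_Z$ with $Z\subset I$ as a nonnegative combination of the $\ell_k^I$. This covers each $\ell_i^J$. It also covers evaluation at $c\in I$, whose associated function $K(c-y)$ is a positive multiple of $\psi_{c^n}$.

*Part (c).* Put $t_{k,i}=\ell_{a^{n-k-i}c^kd^i}(g)$, and consider the sequences
$$s_k=(t_{0,0},\dots,t_{k-1,0},\ \ t_{k,0},\dots,t_{k,n-k},\ \ t_{k-1,n-k+1},\dots,t_{0,n}).$$
By (1), $t_{k+1,i}$ is a positive combination of $t_{k,i}$ and $t_{k,i+1}$. So $s_{k+1}$ arises from $s_k$ by inserting positive combinations between neighbours and then deleting entries. Neither operation increases the number of sign changes.

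Up to positive factors, $s_0$ is the coordinate sequence on $[a,d]$, while $s_n$ consists of the sequences on $[a,c]$ and $[c,d]$ joined at their common entry. This proves (c). ∎

### A.2 Proof of Theorem 2

Put $\kappa=m+\Omega$. Let $j_0\ge0$ be the first level whose cells are short, so that $2^{j_0}\le1+\Omega$. The breakpoints and the grid of level $j_0$ divide $[0,1]$ into at most $m+2^{j_0}-1\le\kappa$ short intervals, which we call *segments*. Inside each segment, $f$ agrees with some $g\in V$.

*Step 1: few cells are exceptional.* A cell is *regular* if it has level at least $j_0$, lies in a segment, and the corresponding $g$ has nonnegative coordinates on it. All other cells are *exceptional*.

Suppose that a cell $I$ lies in a segment and $\operatorname{var}(g,I)=0$. If the coordinates are all nonpositive, then $g\le0$ on $I$ by Lemma 1(b). Since $g\ge0$ there, $g$ vanishes identically. So in every case the coordinates are nonnegative.

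By Lemma 1(c), each segment therefore contains at most $r-1$ exceptional cells of any level $j\ge j_0$. At most $m-1$ cells of that level lie in no segment. A level $j<j_0$ has at most $\kappa$ cells in all. Hence every level has at most $r\kappa$ exceptional cells.

*Step 2: a nonnegative recursion.* For $j\ge j_0$, let $B_{j,0},\dots,B_{j,r-1}$ be the basis of $V$ dual to the $\ell_i^{[0,2^{-j}]}$. Put $S_0=\{f\}$. For $j\ge1$, let the set $S_j$ of *states* contain

- the function $f(x_v+\cdot)$ for each exceptional cell $I_v$ of level $j$, and
- the functions $B_{j,i}$, if $j\ge j_0$.

We regard these as functions on $(0,2^{-j})$, up to null sets. They are nonnegative by Lemma 1(b), and $|S_j|\le2r\kappa$.

For $s\in S_{j-1}$ and $e\in\{0,1\}$, we claim that
$$s(e2^{-j}+\cdot)=\sum_{s'\in S_j}M_{j,e}(s,s')\,s',\tag{2}$$
with nonnegative coefficients of which at most $r$ are nonzero. If $s$ is a basis function, this follows from Lemma 1(a) and (b). Otherwise the left side is $f(x_{ve}+\cdot)$. If $I_{ve}$ is exceptional, this function is itself a state. If $I_{ve}$ is regular, it equals $\sum_i\ell_i^{I_{ve}}(g)B_{j,i}$.

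Iterate (2), integrate, and absorb each factor $\int_0^{2^{-b}}s'\ge0$ into $M_{b,e}(s,s')$. With $s_0=f$, this gives
$$\mu(v)=\sum_{s_1,\dots,s_b}\ \prod_{j=1}^bM_{j,v_j}(s_{j-1},s_j).\tag{3}$$

*Step 3: the closure.* Choose $C$ larger than every row sum of these matrices. Let $\varphi=(X_1,\dots,X_b)$ consist of fair flips. Define $\gamma$ by the following walk from $s_0$.

In state $s\in S_{j-1}$, read $e=X_j$. Let $c_1,\dots,c_k$ be the nonzero entries in row $s$ of $M_{j,e}$. Read flips reserved for the triple $(j,s,e)$, the $i$th with parameter
$$\frac{c_i}{C-c_1-\dots-c_{i-1}}.$$
At the first success, move to the corresponding state. If there is no success, reject. Let $\gamma$ hold when the walk reaches level $b$.

The $i$th successor is chosen with probability $c_i/C$. By (3), $\Pr(\varphi=v,\gamma)=(2C)^{-b}\mu(v)$, so the closure is $b$-sound.

Order the flips by level, with $X_j$ first in level $j$ and each reserved list in its reading order. The walk is then an ordered decision diagram with at most $2r\kappa(1+2r)\le6r^2\kappa$ nodes per level, and reduction cannot enlarge it. The diagram for $\varphi$ has $b$ nodes. There are at most $1+4r^2\kappa$ flips per level. Both bounds follow. ∎

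### A.3 Proof of Lemma 3

In an OBDD for $\Gamma$, every accepting path tests every $z_j$, because $w$ determines $z$. Give each flip literal its probability and give the literal $z_j=e$ the weight $y_{j,e}$. Skipped flips contribute a factor of one. Bottom-up evaluation therefore computes $\Pr(\gamma)P_{f,b}$ with three gates per node, and one more gate normalizes it.

In the construction above, test $z_j$ directly after $X_j$ and reject if they differ. This adds two nodes per state, giving at most $10r^2\kappa$ nodes per level. ∎

## B Proofs of the Classification

We use three published results.

- **Baur–Strassen [2].** If a polynomial has a circuit with $s$ gates, then it and all its first partial derivatives have a joint circuit with $O(s)$ gates.
- **Ben-Or [3].** A subset of $\mathbb R^n$ decided by an algebraic computation tree of depth $d$, with arbitrary real constants, has at most $2^{O(d+n)}$ connected components.
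- **Rouché's theorem in $\mathbb C^n$ (see [14]).** Let $\Phi,\Psi:\mathbb C^n\to\mathbb C^n$ be holomorphic, with $\|\Psi-\Phi\|<\|\Phi\|$ on the boundary of a ball. If $\Phi$ has a zero in the ball, so does $\Psi$.

The implied constants in the first two are absolute.

### B.1 Two Classical Lemmas

Put $W_k=\det(f^{(i+l)})_{0\le i,l<k}$.

**Lemma 8.** *Under the hypotheses of Theorem 4, $W_{r+1}$ does not vanish identically on $U$.*

*Proof.* Suppose it does. Since $W_1=f\not\equiv0$, some $k\le r$ has $W_k\not\equiv0$ and $W_{k+1}\equiv0$. On a component $U'$ of $\{W_k\ne0\}$, there are then smooth functions $c_i$ with
$$f^{(k+l)}=\sum_{i<k}c_if^{(i+l)}\qquad(0\le l\le k).$$
Differentiating equation $l$ and subtracting equation $l+1$ gives $\sum_ic_i'f^{(i+l)}=0$ for $l<k$. As $W_k\neq0$, the $c_i$ are constant.

Abel's identity now gives $W_k'=c_{k-1}W_k$ on $U'$. So $W_k$ cannot tend to zero at an endpoint of $U'$ inside $U$, and $U'=U$. Thus $f$ satisfies an equation of order $k\le r$ on $U$, a contradiction. ∎

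Let $S(r,k)$ denote the Stirling numbers of the second kind, and put
$$R_r(p)=\sum_{k=1}^r(-p)^{k-1}k!\,S(r,k).$$

**Lemma 9.** *There are $\eta>0$ and $0<\xi_1<\dots<\xi_r<1$ with $(-1)^{k-1}R_r(\xi_k)\ge\eta$ for all $k$.*

*Proof.* We have $R_1=1$, and the Stirling recurrence gives $R_{r+1}=(p(1-p)R_r)'$. By Rolle's theorem and induction, $R_r$ has $r-1$ distinct zeros in $(0,1)$. They are simple because the degree is $r-1$. Finally, $R_r(0)=1$. ∎

### B.2 Proof of Theorem 4

*Step 1: constants independent of $b$.* By Lemma 8 and continuity, there is a dyadic $x_0\in U$ with $W_{r+1}(x_0)\ne0$. Fix $\delta>0$ with $[x_0,x_0+2\delta]\subset U$. Define $\Phi:\mathbb C^{r+1}\to\mathbb C^{r+1}$ by
$$\Phi_k(\tau)=\Big[\prod_{i=1}^{r+1}(D-\tau_i)\,f^{(k)}\Big](x_0)-r!\,\mathbf 1_{k=r}\qquad(0\le k\le r).$$
The equation $\Phi(\tau)=0$ is a linear system in the lower coefficients of $\prod_i(z-\tau_i)$, with determinant $W_{r+1}(x_0)$. So $\Phi$ has a finite, nonempty set of zeros. Fix a closed ball $\mathcal B$ containing them in its interior.

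In Steps 2–4, implied constants may depend on $f,r,x_0,\delta$ and $\mathcal B$, but on nothing else. Put $h_j=2^{-j}$. Let $t$ be large enough that $x_0=x_u$ for some $u\in\{0,1\}^t$ and $(r+1)h_t\le\delta$. Steps 3 and 4 each impose one more lower bound on $t$, independent of $b$. Assume $b>t+2r+1$.

*Step 2: specializing the circuit.* Write
$$T_jg(x)=g(x+h_j),\qquad \Delta_j=T_j-1,\qquad Ag(x)=2^b\int_x^{x+h_b}g.$$
Then
$$2^bP_{f,b}(y)=\Big[\prod_{j=1}^b(y_{j,0}+y_{j,1}T_j)\,Af\Big](0).$$
Make affine substitutions for $y$ so that the $j$th factor becomes

- $T_j^{u_j}$, for $j\le t$;
- $\Delta_j/h_j-\tau_{j-t}$, for $t<j\le t+r+1$;
- $1+p_j\Delta_j$, for $j>t+r+1$.

Call the resulting polynomial $Q(\tau,p)$. The last $r$ indices are *probes*, and the indices in $F=\{t+r+2,\dots,b-r\}$ are *free*. We always evaluate $Q$ and its derivatives $\partial_jQ=\partial Q/\partial p_j$ with the probe variables equal to zero.

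For $\tau\in\mathcal B$, $p\in[0,1]^F$ and $0\le x\le\delta$, define
$$G(x)=\Big[\prod_{i=1}^{r+1}\Big(\frac{\Delta_{t+i}}{h_{t+i}}-\tau_i\Big)\prod_{j\in F}(1+p_j\Delta_j)\,Af\Big](x_0+x),\qquad E(x)=G(x)-x^r.$$
For $j\in F$, let $G_j$ be $G$ with $p_j$ set to zero. Then
$$Q=G(0),\qquad \partial_jQ=\begin{cases}G(h_j)-G(0)&j\text{ a probe},\\ \Delta_jG_j(0)&j\in F.\end{cases}\tag{4}$$

The operators $A$ and $1+p_j\Delta_j$ are averages of shifts. The operator $\Delta_j/h_j$ is $D$ followed by an average of shifts. Hence
$$G^{(k)}(x)=\sum_{J\subseteq\{1,\dots,r+1\}}\ \prod_{i\notin J}(-\tau_i)\ \mathbb E\,f^{(k+|J|)}(x_0+x+Y_J)$$
for some random variables $Y_J\in[0,h_t]$. The derivatives of $f$ up to order $2r+2$ are bounded on $[x_0,x_0+2\delta]$, so
$$G^{(r+1)}(x)=O(1)\qquad(0\le x\le\delta),\tag{5}$$
$$E^{(k)}(x)=\Phi_k(\tau)+O(h_t)\qquad(0\le x\le h_t,\ 0\le k\le r).\tag{6}$$
Estimate (5) also holds for each $G_j$.

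*Step 3: tuning.* Put $\zeta_0=0$ and $\zeta_k=h_{b-k+1}$ for $1\le k\le r$. Call $(\tau,p)\in\mathcal B\times[0,1]^F$ *tuned* if $E$ vanishes at $\zeta_0,\dots,\zeta_r$. By (4), this is equivalent to
$$Q=0\quad\text{and}\quad\partial_jQ=h_j^r\ \text{ for every probe }j.\tag{7}$$

We claim that every $p\in[0,1]^F$ belongs to a tuned pair. Fix $p$, and consider the scaled divided differences $\Psi_k(\tau)=k!\,E[\zeta_0,\dots,\zeta_k]$ for $0\le k\le r$. They are polynomials in $\tau$. By the Hermite–Genocchi formula, $\Psi_k$ is an average of values of $E^{(k)}$ on $[0,\zeta_k]$.

By (6), $\|\Psi-\Phi\|=O(h_t)$ on $\mathcal B$. Take $t$ large enough that this is less than $\min_{\partial\mathcal B}\|\Phi\|$. Rouché's theorem then gives a zero of $\Psi$ in $\mathcal B$, which proves the claim.

*Step 4: the gradient at a tuned pair.* Let $(\tau,p)$ be tuned, let $j\in F$, and write $h=h_j$ and $\Delta=\Delta_j$. From $G=(1+p_j\Delta)G_j$ we get the exact identity
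$$\Delta G_j=\sum_{k=1}^r(-p_j)^{k-1}\Delta^kG+(-p_j)^r\Delta^{r+1}G_j .$$
At $0$, the last term is $O(h^{r+1})$ by (5).

The function $E$ has $r+1$ distinct zeros in $[0,h]$, and $E^{(r+1)}=G^{(r+1)}$ is bounded. The interpolation remainder formula gives $E=O(h^{r+1})$ on $[0,rh]$. The $k$th difference of $x^r$ at $0$ is $k!\,S(r,k)h^r$, so
$$\Delta^kG(0)=k!\,S(r,k)h^r+O(h^{r+1})\qquad(1\le k\le r).$$
By (4), $h_j^{-r}\partial_jQ=R_r(p_j)+O(h_t)$. Take $t$ large enough that every tuned pair satisfies
$$\big|h_j^{-r}\partial_jQ-R_r(p_j)\big|<\eta\qquad(j\in F).\tag{8}$$

*Step 5: counting components.* Let
$$\mathcal X=\{(\tau,p)\text{ tuned}:\ \operatorname{Re}\partial_jQ\ge0\text{ for all }j\in F\}\subset\mathbb R^{2r+2+|F|}.$$
By Step 3, Lemma 9 and (8), $\mathcal X$ has a point over every $p\in\{\xi_k:k\text{ odd}\}^F$. On the other hand, no point of $\mathcal X$ has a coordinate $p_j=\xi_k$ with $k$ even. Points over different choices of $p$ therefore lie in different components, and $\mathcal X$ has at least $(r/2)^{|F|}$ components.

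By Baur–Strassen, $Q$ and its gradient can be computed with $O(L(f,b)+b)$ complex operations, now with an absolute constant. Each complex operation costs a bounded number of real ones. By (7), membership in $\mathcal X$ needs only $O(b)$ further operations and tests. Ben-Or's theorem gives an absolute constant $C$ with
$$(b-t-2r-1)\log_2(r/2)\le C\,(L(f,b)+b).$$
Divide by $b$ and let $b\to\infty$ with $t$ fixed. This proves the theorem with $c=1/C$. ∎

### B.3 Proof of Theorem 5

Theorem 2 and Lemma 3 give (1)⇒(2)⇒(3).

Assume (3), and choose $r$ with $c\log_2(r/2)-1>k$. By Theorem 4, on each of the finitely many intervals of smoothness, $f$ is annihilated by $\chi(D)$ for some nonzero polynomial $\chi$. Since $f$ is real, we may take $\chi$ real and nonconstant. The product of these polynomials works on all the intervals, which gives (1). ∎

### B.4 Proof of Proposition 6

Choose integers $0\le n_1<n_2<\cdots$ such that $\omega(b)\ge k$ whenever $b>n_k$. Let $\varepsilon_k\propto\exp(-4^{n_k})$ sum to one, and put
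$$f(x)=\sum_k\varepsilon_k\big(1+\cos(2\pi2^{n_k}x)\big).$$
This is a density, and the series converges locally uniformly on $\mathbb C$. It has infinitely many nonzero Fourier coefficients. Any $\chi$ with $\chi(D)f=0$ would thus have infinitely many roots.

The terms with $n_k\ge b$ give equal mass to all cells of level $b$, so together they cost $O(b)$ gates. There are at most $\omega(b)$ other terms. For each of them, the first $n_k$ digits are uniform, and the remaining digits independently follow the density $1+\cos2\pi x$. Each term therefore costs $O(b)$ gates by Lemma 3, with an absolute constant. ∎

## C Proof of Theorem 7

### C.1 Algebraic Independence

We use two published results.

- **Ostrowski's theorem (see [13]).** Let $\mathcal F\supseteq\mathbb C$ be a differential field of meromorphic functions on a domain. Let $Y_1,\dots,Y_n$ be meromorphic there, with $Y_i'\in\mathcal F$. If the $Y_i$ are algebraically dependent over $\mathcal F$, then some nontrivial $\mathbb C$-linear combination of them lies in $\mathcal F$.
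- **The Siegel–Shidlovskii theorem ([18]; [4, Theorem 1.1]).** Let a vector of $E$-functions satisfy a homogeneous linear first-order system over $\overline{\mathbb Q}(z)$. Let $\xi\neq0$ be algebraic and not a pole of the system. Then the values at $\xi$ have the same transcendence degree over $\overline{\mathbb Q}$ as the functions have over $\overline{\mathbb Q}(z)$.

For a positive rational non-integer $a$, consider the hypergeometric $E$-function
$$H_a(z)=\int_0^1s^{a-1}e^{zs}\,ds=\sum_{k\ge0}\frac{z^k}{(k+a)\,k!}.$$

**Lemma 10.** *Let $\lambda_1,\dots,\lambda_n$ be distinct nonzero complex numbers. The functions $H_a(\lambda_iz)$ are algebraically independent over $\mathbb C(z,e^{\lambda_1z},\dots,e^{\lambda_nz})$. If the $\lambda_i$ are algebraic, the numbers $H_a(\lambda_i)$ are algebraically independent over $\overline{\mathbb Q}$.*

*Proof.* Let $q$ be the denominator of $a$, and let $\beta_1,\dots,\beta_s$ be a basis of the additive group generated by the $\lambda_i$. Work on $\operatorname{Re}z>0$. The functions $u_l=e^{\beta_lz}$ are algebraically independent over $\mathbb C(z^{1/q})$. Put $\mathcal F=\mathbb C(z^{1/q},u_1,\dots,u_s)$ and $Y_i=z^aH_a(\lambda_iz)$. Then $Y_i'=z^{a-1}e^{\lambda_iz}\in\mathcal F$.

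If the first claim fails, Ostrowski's theorem gives $\sum_lc_lY_l\in\mathcal F$ with some $c_i\ne0$. Expand this element as an iterated Laurent series in $u_1,\dots,u_s$. Differentiation acts term by term and preserves monomials. So the coefficient $\rho\in\mathbb C(z^{1/q})$ of the monomial $e^{\lambda_iz}$ satisfies
$$\rho'+\lambda_i\rho=c_iz^{a-1}.$$

Differentiation also preserves each summand of $\mathbb C(z^{1/q})=\bigoplus_{l=0}^{q-1}z^{l/q}\mathbb C(z)$. Taking the component $z^aS(z)$ of $\rho$, we obtain a rational function $S$ with
$$zS'+(a+\lambda_iz)S=c_i.$$
A pole of $S$ away from $0$ would give a pole of higher order on the left. A pole of order $k$ at $0$ would survive because $a-k\ne0$. So $S$ is a polynomial. But then the left side is zero or has positive degree, a contradiction.

For the second claim, the $E$-functions $y_i=H_a(\lambda_iz)$ and $e_i=e^{\lambda_iz}$ satisfy
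$$y_i'=(e_i-ay_i)/z,\qquad e_i'=\lambda_ie_i.$$
Apply the Siegel–Shidlovskii theorem at $\xi=1$, once to the whole system and once to the $e_i$ alone. By the first claim, the two transcendence degrees differ by $n$. ∎

### C.2 Proof of Parts (a) and (c)

In any closure, $\Pr(\varphi=v,\gamma)$ and $\Pr(\gamma)$ are integer polynomials in the flip parameters. Let $\mathcal K$ be the field generated over $\mathbb Q$ by the masses of level $b$. For a sound closure, $\mathcal K$ lies in the field generated by the flip parameters. Hence
$$\mathrm{flips}(f,b)\ge\operatorname{trdeg}_{\mathbb Q}\mathcal K.\tag{9}$$
Put $N=2^b$.

*Part (a).* For $0\le k\le N$, let $d_k=k/N-\nu$ and
$$J_k=\int_\nu^{k/N}e^{-(x-\nu)^2/2\sigma^2}dx=\frac{d_k}2\,H_{1/2}\Big(-\frac{d_k^2}{2\sigma^2}\Big).$$
Choose one index for each distinct nonzero value of $|d_k|$, and let $n$ be the number of chosen indices. Then $n\ge N/2$.

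If $\nu$ and $\sigma$ are algebraic, the chosen $J_k$ are algebraically independent by Lemma 10.

If $\nu$ is any real number, substitute the chosen $J_k$ into a nonzero polynomial over $\mathbb Q$. By the first claim of Lemma 10, the result is a nonzero entire function of $1/(2\sigma^2)$, which has countably many zeros. There are countably many polynomials and values of $b$. So outside one countable set of $\sigma$, independence holds for all $b$.

In both cases, $(J_k-J_0)/(J_N-J_0)$ is a sum of cell masses, so every $J_k$ lies in $\mathcal K(J_0,J_N)$. Therefore
$$\operatorname{trdeg}\mathcal K\ge n-2\ge N/2-2.$$
If $\nu\notin[0,1]$, then $n=N+1$. If $\nu\in\{0,1\}$, then $n=N$ and one of $J_0,J_N$ is zero. Either way, $\operatorname{trdeg}\mathcal K\ge N-1$. The claims follow from (9) and the enumeration bound.

*Part (c).* Put $a=\alpha+1$. By Lemma 10, the $N$ numbers
$$\int_0^{k/N}x^\alpha e^{\beta x}dx=(k/N)^aH_a(\beta k/N),\qquad1\le k\le N,$$
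are algebraically independent. Their ratios lie in $\mathcal K$, so $\operatorname{trdeg}\mathcal K\ge N-1$. Again (9) and the enumeration bound finish the proof. ∎

### C.3 Proof of Part (b)

Fix an OBDD for $\Gamma$. Split the variables $z_j$ into the first $\lfloor b/2\rfloor$ in its order and the rest. Arrange the masses $\mu(v)$ in a matrix whose rows are assignments to the first group and whose columns are assignments to the second.

Every accepting path passes through exactly one node labelled by the first variable of the second group. Splitting the weighted count at these nodes writes the matrix as a sum with one term of rank at most one per node. It suffices to show that its $n=2^{\lfloor b/2\rfloor}$ rows are linearly independent.

Let $g(x)=e^{-(x-\nu)^2/2\sigma^2}$ and $h=2^{-b}$. The rows correspond to distinct offsets $s_1,\dots,s_n$, and the columns to at least $n$ distinct multiples $y$ of $h$. Up to a common factor, the entries are $\int_y^{y+h}g(s_i+x)\,dx$.

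A nontrivial real dependence among the rows would force $\sum_ic_ig(s_i+x)$ to vanish somewhere in each of at least $n$ disjoint intervals $(y,y+h)$. But this function is $g(x)$ times a nontrivial real combination of the $n$ exponentials $e^{-s_ix/\sigma^2}$. By Rolle's theorem and induction, such a combination has at most $n-1$ real zeros. This contradiction completes the proof. ∎
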